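# Delay-coordinate maps and continuous Koopman spectra: oscillatory pairs and a sampling transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the number $Q$ of delays grows, Gaussian kernel operators built from delay coordinates converge to an operator that annihilates the continuous spectrum of the Koopman operator. For chaotic data, their leading eigenfunctions are nevertheless observed to form oscillatory pairs, in which the generator is nearly $2\times2$ block-diagonal. We prove this, at any fixed bandwidth and for the finite-difference generator, under two assumptions. The observable is bounded and has rapidly decaying cumulants, and its power spectrum has a single nondegenerate highest peak, away from the zero and Nyquist frequencies. The leading nontrivial eigenvalues are then of order $Q^{-1}$ and form pairs separated by gaps of order $Q^{-3}$. The eigenfunctions are asymptotically sine-tapered Fourier transforms of the data. For matrices built from $N\ge Q^3$ samples of one stationary trajectory, we show that these pairs are recovered if and only if $N/Q^5\to\infty$. At $N\asymp Q^5$ the pairing persists and is governed by a random operator, a Dirichlet Laplacian perturbed by white noise in frequency.

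## 1. Introduction

A standard way to search a time series for oscillations is to cut it into overlapping windows, form a matrix of similarities between windows, and inspect the leading eigenvectors. Singular spectrum analysis does this with inner products [19], and its nonlinear relatives [3, 12] use normalized Gaussian kernels [7]. Two nearly equal eigenvalues with eigenvectors in phase quadrature are read as an oscillation. Such pairs can also arise from noise [1], so it matters what they measure and how much data is needed to compute them.

Das and Giannakis [8] connected these methods with ergodic theory. They showed that the Markov operator $P_Q$ built from $Q$ delays converges, as $Q\to\infty$, to an operator commuting with the Koopman operator. Pairs with a nonzero limiting eigenvalue are thereby explained by Koopman eigenfunctions.

For a mixing system the limit has rank one and carries no information about the remaining eigenfunctions. Yet an experiment on the Lorenz 63 system in [8, Section 8] produced a generator matrix that is almost $2\times2$ block-diagonal. That paper left open both this observation and the behavior of $P_Q$ at finite $Q$ in the presence of a continuous spectrum.

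The closest subsequent result is due to Giannakis [11]. He proved that a nearly degenerate pair of kernel eigenvalues yields an approximate Koopman eigenfunction, with an error involving the inverse window length divided by the spectral gap. The pairing and the gap are hypotheses there. We will see that in our setting the gap is of order $Q^{-3}$, so bounds of that type become vacuous as $Q\to\infty$.

More is known for inner-product kernels. Long windows are related to Fourier analysis [10], and short windows give tridiagonal models for a different reason [13]. The extreme eigenvalues of Toeplitz matrices are classical [14]; see [20] for recent work on their eigenvectors. High-dimensional kernel matrices can often be linearized to leading order [9]. Here linearization is insufficient, because the nonlinear corrections can exceed the gaps by a factor of order $Q$.

The main contribution of this paper is to determine the leading eigenvalues and eigenfunctions of $P_Q$ on the scale of the gaps. We do so for rapidly mixing observables with a single dominant spectral peak at an interior frequency. The block-diagonal structure follows with no hypothesis on the spectrum of $P_Q$. We then treat matrices built from $N\ge Q^3$ samples and find a transition at $N\asymp Q^5$.

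## 2. Assumptions and statement of main results

**Assumption 1.** $\Phi$ is an invertible measure-preserving transformation of a probability space $(X,\mu)$, for instance the time-$\Delta t$ map of a flow. The map $F:X\to\mathbb R^d$ is bounded and measurable. The components of $y_t=F\circ\Phi^t-\int F\,d\mu$ satisfy, for all $n\ge2$ and $p>0$,
$$|\operatorname{cum}(y^{\alpha_1}_{t_1},\dots,y^{\alpha_n}_{t_n})|\le C_{n,p}\big(1+\max_{i,j}|t_i-t_j|\big)^{-p}.\tag{1}$$

Conditions of this kind are standard in time series analysis [6]. Condition (1) holds for Hölder observables of mixing Axiom A diffeomorphisms with Gibbs measures, by exponential mixing of the symbolic model [5]. It also holds for smooth observables of systems that are exponentially mixing of all orders [4]. It implies that the process $(y_t)$ is mixing, and so has no nonconstant Koopman eigenfunction.

**The power spectrum.** Write $\mathbb E$ for integration against $\mu$, and set
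$$\Gamma(t)=\mathbb E\,y_ty_0^\top,\qquad S(\omega)=\sum_{t\in\mathbb Z}\Gamma(t)e^{it\omega}.$$
The matrix $S(\omega)$ is smooth in $\omega$ and nonnegative, and $S(-\omega)=\overline{S(\omega)}$. Let $s(\omega)$ be its largest eigenvalue.

**Assumption 2.** On $[0,\pi]$, $s$ attains its maximum $s_*$ at a single point $\omega_*\in(0,\pi)$. The eigenvalue $s_*$ of $S(\omega_*)$ is simple, with unit eigenvector $u_*$, and $D:=-s''(\omega_*)/(2s_*)>0$.

Every nonconstant scalar observable satisfying Assumption 1 has a finite moving average satisfying both assumptions. It suffices to use the filter $(4-(\cos\omega-\cos\omega_0)^2)^n$, with $\omega_0\in(0,\pi)$, $S(\omega_0)>0$ and $n$ large.

**Kernel integral operators.** Fix any bandwidth $\epsilon>0$, and let
$$k_Q(x,x')=\exp\Big(-\frac1{\epsilon Q}\sum_{q=0}^{Q-1}|y_q(x)-y_q(x')|^2\Big).$$
Draw $x_0$ from $\mu$, and let $\mu_N$ be the empirical measure of $x_n=\Phi^nx_0$, $0\le n<N$. We allow $N=\infty$, with $\mu_\infty=\mu$. Following [8], put
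$$\rho=\int k_Q(\cdot,x')\,d\mu_N(x'),\qquad \sigma=\int \frac{k_Q(\cdot,x')}{\rho(x')}\,d\mu_N(x').$$
The Markov operator $P_{Q,N}$ on $L^2(\mu_N)$ has kernel $k_Q(x,x')/(\sigma(x)\rho(x'))$. It is similar to the self-adjoint operator $\hat P_{Q,N}$ with kernel $k_Q(x,x')/\sqrt{(\sigma\rho)(x)(\sigma\rho)(x')}$.

Let $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues, and let $\phi_i=\phi_{i,Q,N}$ be any corresponding real orthonormal eigenfunctions of $\hat P_{Q,N}$. The operator $P_Q$ is $P_{Q,\infty}$.

**The Koopman operator.** Let $Uf=f\circ\Phi$. For finite $N$, we identify $L^2(\mu_N)$ with $\mathbb C^N$ and let $U$ act as the cyclic shift. The finite-difference generator is $V=(U-U^{-1})/(2\Delta t)$.

**Wave packets.** For $f\in L^2(0,1)$, let $f_q$ be its average over $[q/Q,(q+1)/Q]$. Given frequencies $\omega_Q$, define
$$Z_Q[f]=\frac1{\sqrt{s_*Q}}\sum_{q=0}^{Q-1}f_q\,e^{-i\omega_Qq}\,u_*^\top y_q .$$
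We say that *the $j$-th pair has envelope $f$* if, after a choice of the sign of $\phi_{2j}$,
$$z_j:=\frac{\phi_{2j-1}+i\phi_{2j}}{\sqrt2}\quad\text{satisfies}\quad \min_{|c|=1}\|z_j-cZ_Q[f]\|_{L^2(\mu_N)}\to0 .$$
Put $e_j(\xi)=\sqrt2\sin(j\pi \xi)$. All limits are taken as $Q\to\infty$ with eigenvalue indices fixed.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N=\infty$. There are numbers $\tau_Q=s_*+O(Q^{-1})$ and $\omega_Q=\omega_*+O(Q^{-1})$ such that, for every $j\ge1$,*
$$\lambda_{2j-1},\ \lambda_{2j}=\frac{2\tau_Q}{\epsilon Q}\Big(1-\frac{D\pi^2j^2}{Q^2}+o(Q^{-2})\Big),$$
*and the $j$-th pair has envelope $e_j$.*

**Corollary 2 (block-diagonal structure).** *Under the assumptions of Theorem 1, the following hold.*

*(i) $\|Uz_j-e^{i\omega_*}z_j\|\to0$. For each $n$, the matrix $(\langle\phi_i,V\phi_k\rangle)_{1\le i,k\le2n}$ converges to the block-diagonal matrix with blocks*
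$$\frac{\sin\omega_*}{\Delta t}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

*(ii) Uniformly in $t\in\mathbb Z$, with $\theta=\min(|t|/Q,1)$,*
$$\langle z_j,U^tz_j\rangle=e^{i\omega_Qt}\Big((1-\theta)\cos j\pi\theta+\frac{\sin j\pi\theta}{j\pi}\Big)+o(1).$$

*(iii) Under $\mu$, the functions $z_1,\dots,z_n$ converge in law to independent standard complex Gaussian variables.*

**Finite data.** Let $\mathfrak B$ be a two-sided Brownian motion, and let $\hat f(\xi)=\int_0^1f(t)e^{i\xi t}dt$. Define
$$W[f,g]=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\overline{\hat f}\,\hat g\;d\mathfrak B .$$
For $\kappa\ge0$, let $\mathcal H_\kappa$ be the operator on $L^2(0,1)$ associated with the form
$$D\int_0^1|f'|^2-\kappa\,W[f,f],\qquad f\in H^1_0(0,1).\tag{2}$$
Lemma 12 shows that, almost surely, $\mathcal H_\kappa$ is well defined and has simple eigenvalues $E_1<E_2<\cdots$. Let $f^{(j)}$ be its unit eigenfunctions.

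**Theorem 3.** *Let Assumptions 1 and 2 hold, let $N=N(Q)\ge Q^3$, and let $\tau_Q,\omega_Q$ be as in Theorem 1.*

*(i) Suppose $Q^5/N\to\kappa^2<\infty$. The data (for each $Q$) and $\mathfrak B$ can be realized on one probability space so that the following hold in probability. For $i\in\{2j-1,2j\}$,*
$$Q^2\Big(1-\frac{\epsilon Q\lambda_i}{2\tau_Q}\Big)\to E_j ,$$
*the $j$-th pair has envelope $f^{(j)}$, and the conclusions of Corollary 2(i) hold.*

*(ii) Suppose $Q^5/N\to\infty$. Then, for all $i,k\ge1$, in probability,*
$$\langle\phi_{i,Q,N},\phi_{k,Q,\infty}\rangle_{L^2(\mu_N)}\to0,\qquad \|(U+U^{-1}-2\cos\omega_*)\phi_{i,Q,N}\|_{L^2(\mu_N)}\to0 .$$

*(iii) Fix $j\ge1$. The $L^2(\mu_N)$ distances from $\phi_{2j-1,Q,\infty}$ and $\phi_{2j,Q,\infty}$ to $\operatorname{span}\{\phi_{2j-1,Q,N},\phi_{2j,Q,N}\}$ tend to zero in probability if and only if $N/Q^5\to\infty$.*

**Remark.** The exponent 5 balances the relative gap $Q^{-2}$ against the relative sampling error $(Q/N)^{1/2}$. The same balance fixes the optimal lag window in spectral density estimation [16]. Describing a spectral edge by a random differential operator is an idea developed in [17]. The form $W$ is a continuum analog of the Fourier representation of random Toeplitz matrices in [18].

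**Outline of the paper.** Section 3 collects moment estimates. Section 4 contains the main step: up to errors smaller than the gaps, the nonlinearity of the kernel and the Markov normalization only change the symbol of a Toeplitz matrix. Section 5 analyzes that matrix and its sampling fluctuations. The main results are proved in Section 6 and discussed in Section 7.

## 3. Moment estimates for mixing systems

From now on both assumptions hold and $Q^3\le N\le\infty$. Put
$$\beta=2/\epsilon,\qquad \nu=(Q/N)^{1/2}\le Q^{-1},\qquad \eta=Q^{-1/4}(\nu+Q^{-2}).$$
Implied constants do not depend on $Q$ or $N$. The symbols $O_P$ and $o_P$ refer to bounds in probability, and $O_{L^p}$ denotes a bound in $L^p(\mu)$ for every finite $p$. A quantity is *negligible* if it is $O(Q^{-p})$ for every $p$. A dot denotes the bilinear scalar product.

For a finitely supported sequence $a_q\in\mathbb C^d$, let $\ell_a=\sum_qa_q\cdot y_q$ and $\hat a(\omega)=\sum_q a_qe^{iq\omega}$. We identify $\mathbb C^{dQ}$ with the sequences supported in $[0,Q)$. The Toeplitz matrix with symbol $R$ is defined by
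$$\langle a,\mathsf T(R)b\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\hat a^*R\,\hat b\,d\omega .$$
Thus $\mathbb E\,\overline{\ell_a}\ell_b=\langle a,\mathsf T(S)b\rangle$. Finally, let $v=Q^{-1/2}(y_q)_{0\le q<Q}$ and $G(x,x')=v(x)\cdot v(x')$. Both are bounded.

**Lemma 4.**

*(i) For $p\ge2$, $|\operatorname{cum}(\ell_{a^1},\dots,\ell_{a^p})|\lesssim\prod_i\|a^i\|_{\ell^p}$. Hence $\ell_a=O_{L^p}(\|a\|)$.*

*(ii) Consider sums $L=\sum_{0\le q<Q}c_q\prod_{i=1}^ny^{\alpha_i}_{q+t_i}$ with $|c_q|\le1$ and $n$ bounded. Their joint cumulants of each order are $O(Q)$, uniformly in the lags $t_i$. Hence $L-\mathbb EL=O_{L^p}(Q^{1/2})$.*

*(iii) Let $H$ be a polynomial of bounded degree in $v(x),v(x')$ with coefficients of size $Q^{O(1)}$. For $|t|>2Q$ and every $p$,*
$$\mathbb E H(x,\Phi^tx)=\iint H\,d\mu\,d\mu+O(|t|^{-p}).$$

*Proof.* For (i), fix the differences between the time indices, apply Hölder's inequality, and sum over the differences using (1).

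For (ii), a joint cumulant of monomials is a sum of products of cumulants of the $y_t$, over the partitions that connect all the monomials [6, Theorem 2.3.2]. Choose a spanning tree of these connections. By (1), summation along the tree over all positions but one gives $O(1)$.

For (iii), expand moments in cumulants. The two sides differ only by partitions having a block that meets both windows. $\square$

In particular,
$$\sup_x\|G(x,\cdot)\|_{L^p}\lesssim Q^{-1/2},\qquad G(x,\Phi^tx)=O_{L^p}\big(|\Gamma(t)|+Q^{-1/2}\big).\tag{3}$$
Suppose $\Theta$ is a vector-valued polynomial in $v$ such that $\langle\Theta(x),\Theta(x')\rangle$ is as in (iii). Then stationarity gives
$$\mathbb E\|(\mu_N-\mu)\Theta\|^2\lesssim\frac1N\Big(\sum_{|t|\le2Q}\mathbb E|\langle\Theta,\Theta\circ\Phi^t\rangle|+Q\|\mathbb E\Theta\|^2+Q^{-p}\Big).\tag{4}$$

A *local sum* is a homogeneous polynomial of bounded degree in $y_0,\dots,y_{Q-1}$ whose coefficients obey the bound in (1). It is an absolutely summable combination of the sums in (ii), so it satisfies the same estimates.

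## 4. Kernel integral operators from delay-coordinate data

### 4.1 Markov normalization

With $g=e^{-\beta|v|^2/2}$, we have $k_Q(x,x')=g(x)g(x')e^{\beta G(x,x')}$. Therefore $\rho=gr_N$ and $\sigma=g\tilde r_N$, where
$$r_N=\int e^{\beta G(\cdot,x')}g(x')\,d\mu_N(x'),\qquad \tilde r_N=\int \frac{e^{\beta G(\cdot,x')}}{r_N(x')}\,d\mu_N(x').$$
The kernel of $\hat P_{Q,N}$ is thus
$$w_N(x)^{1/2}e^{\beta G(x,x')}w_N(x')^{1/2},\qquad w_N=1/(r_N\tilde r_N).$$
The functions $r_N,\tilde r_N,w_N$ are bounded above and below by positive constants. Define
$$\zeta=\frac{\beta^2}{Q^2}(L-\mathbb EL),\qquad L=\sum_{0\le q,q'<Q}\Big(\tfrac12\,y_q\cdot\operatorname{cum}(y_q,|y_{q'}|^2)-y_q\cdot\Gamma(q-q')y_{q'}\Big).\tag{5}$$
Then $|\zeta|\lesssim Q^{-1}$ everywhere, and $\zeta=O_{L^p}(Q^{-3/2})$.

**Lemma 5.** *There are constants $c_Q=1+O(Q^{-1})$ and sets $X_Q$ of negligible measure, both independent of $N$, such that*
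$$\sup_X|w_N-1|=o_P(1),\qquad \sup_{X\setminus X_Q}|w_N-c_Q(1+\zeta)|=O_P(\eta).$$

*Proof.* First let $N=\infty$. For $\theta\in\{0,1\}$, put
$$\Xi_\theta(x,x')=\beta G(x,x')-\tfrac{\theta\beta}2\big(|v(x')|^2-\mathbb E|v|^2\big).$$
Let $\chi_n(x)$ be its $n$-th cumulant as a function of $x'$. By Lemma 4(ii), $\chi_1=0$ and $\chi_n=O(Q^{1-n})$ uniformly in $x$. Taylor's formula gives, uniformly in $x$,
$$I_\theta:=\int e^{\Xi_\theta}\,d\mu(x')=1+\tfrac12\chi_2+\tfrac16\chi_3+\tfrac18\chi_2^2+O(Q^{-5/2}).$$
As a function of $x$, $Q^n\chi_n$ is a constant plus finitely many local sums. So $\chi_3$ and $\chi_2^2$ are constant up to $O_{L^p}(Q^{-5/2})$. With $\zeta_\theta=(\chi_2-\mathbb E\chi_2)/2$, we obtain
$$I_\theta=C_\theta(1+\zeta_\theta)+O_{L^p}(Q^{-5/2}),\qquad C_\theta=1+O(Q^{-1}).$$

Now $r_\infty=g_0I_1$, where $g_0=e^{-\beta\mathbb E|v|^2/2}$. Hence
$$g_0C_1/r_\infty=1-\zeta_1+O_{L^p}(Q^{-5/2}).\tag{6}$$
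The integral $\int G(x,x')\zeta_1(x')\,d\mu(x')$ is $Q^{-3}$ times a linear local sum. By (3) it follows that $\int e^{\beta G}\zeta_1\,d\mu(x')=O_{L^p}(Q^{-5/2})$. Thus $g_0C_1\tilde r_\infty=I_0+O_{L^p}(Q^{-5/2})$, and
$$w_\infty=C_0^{-1}(1-\zeta_0-\zeta_1)+O_{L^p}(Q^{-5/2}).$$
Computing $\chi_2$ shows that $-\zeta_0-\zeta_1=\zeta$. The error is at most $Q^{-9/4}$ outside a set of negligible measure. Since $I_\theta=1+O(Q^{-1})$ everywhere, also $w_\infty=1+O(Q^{-1})$ everywhere.

For finite $N$, let $h$ be $g$ or $1-\zeta_1$, and put $H=h(x)h(x')e^{\beta G}$. The kernel $e^{\beta G}$ is positive definite and bounded, so the Cauchy–Schwarz inequality gives
$$\mathbb E\sup_x\Big|\int e^{\beta G(x,\cdot)}h\,d(\mu_N-\mu)\Big|^2\lesssim\frac1{N^2}\sum_{i,j<N}\Big(\mathbb EH(x_i,x_j)-\iint H\,d\mu\,d\mu\Big).$$
By (3) and Lemma 4(ii), each summand is $O(|\Gamma(i-j)|+Q^{-1/2})$.

For $|i-j|>2Q$ the summand is negligible. To see this, expand the exponentials in $G$ and $|v|^2-\mathbb E|v|^2$ to a high fixed order. Apply Lemma 4(iii) to the polynomial and the moment bounds to the remainder.

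The right side is therefore $O(Q^{1/2}/N+Q^{-p})=O(\eta^2)$. The choice $h=g$ gives $\sup|r_N-r_\infty|=O_P(\eta)$. This bound, the choice $h=1-\zeta_1$, and (6) give the same estimate for $\tilde r_N$. $\square$

### 4.2 Covariance operators in feature space

Put $\psi_n=(\beta^n/n!)^{1/2}v^{\otimes n}$ and $\Psi=(\psi_n)_{n\ge1}$, so that $e^{\beta G}=1+\Psi(x)\cdot\Psi(x')$. We divide the feature space into three sectors:

- sector 1, of degree one, which is $\mathbb C^{dQ}$;
- sector 2, of degrees two through six;
- sector 3, of degrees seven and higher.

Subscripts on operators and mean vectors refer to sectors. Let $\psi$ be the part of $\Psi$ in sectors 1 and 2, let $m=\mathbb E\psi$, and let $\psi^\circ=\psi-m$. Define
$$A=\tfrac Q\beta\,\mathbb E[\psi^\circ\psi^{\circ\top}],\qquad A^\zeta=\tfrac Q\beta\,\mathbb E[\zeta\psi^\circ\psi^{\circ\top}],\qquad Y=\tfrac Q\beta(\mu_N-\mu)[\psi^\circ\psi^{\circ\top}].$$

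**Lemma 6.** *We have $A_{11}=\mathsf T(S)$, $m_1=0$, and*
$$\|m\|+\|A_{21}\|\lesssim Q^{-1/2},\qquad\|A_{22}\|\lesssim Q^{-1},\qquad\|A^\zeta_{21}\|+\|A^\zeta_{22}\|\lesssim Q^{-2}.$$

*Proof.* The part of $A$ between degrees $n$ and $n'$ is a constant times $Q^{1-(n+n')/2}$ times a sum over partitions of $n$ left and $n'$ right indices. The partitions have no singletons, and at least one block meets both sides. Up to permutations, each term is the tensor product of the cumulant tensors of its blocks.

By (1) and Schur's test, a block meeting both sides has operator norm $O(1)$. A one-sided block is a vector of norm $O(Q^{1/2})$. If there are $l$ one-sided blocks on the left and $l'$ on the right, the term has norm
$$O\big(Q^{-(n-1-l)/2}\,Q^{-(n'-1-l')/2}\big).$$
Since $2l\le n-1$, we have $n-1-l\ge1$ whenever $n\ge2$. This proves the bounds on $A$ term by term. Similarly, each term of $\mathbb E\psi_n$ has norm $O(Q^{-n/4})$.

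Finally, $\|A^\zeta_{22}\|\le\|\zeta\|_\infty\|A_{22}\|$, and $\|A^\zeta_{21}a\|\le\|\zeta\|_{L^4}\|\ell_a\|_{L^4}\|A_{22}\|^{1/2}$. $\square$

Let $\bar w=\int w_N\,d\mu_N$, and let $\tilde\mu=w_N\mu_N/\bar w$, a probability measure. Let $\tilde m$ be the mean of $\Psi$ under $\tilde\mu$, and let $\tilde A$ be $Q/\beta$ times its covariance.

**Lemma 7.**

*(i) $\|Y\|=O_P(\nu Q^{1/2})$. For deterministic $a$ in sector 1, $\mathbb E\|Ya\|^2\lesssim\nu^2\|a\|^2$.*

*(ii) $\bar w=c_Q+O_P(\eta)$. On sectors 1 and 2,*
$$\tilde A=A+A^\zeta+Y+O_P(\eta),\qquad \tilde m=m+O_P(\eta+Q^{-2}).$$

*(iii) $\|\tilde A_{33}\|+Q\|\tilde m_3\|^2=O_P(\eta)$.*

*Proof.* By (3), $m\cdot\psi=O(Q^{-1})$ everywhere. Hence
$$\psi^\circ\cdot(\psi^\circ\circ\Phi^t)=\beta G(x,\Phi^tx)+O_{L^p}\big(|\Gamma(t)|+Q^{-1}\big),\tag{7}$$
where the last term is the contribution of sector 2.

(i) Apply (4) to $\Theta=\psi^\circ\psi^{\circ\top}$ with the Hilbert–Schmidt norm. Here $\|\mathbb E\Theta\|^2\lesssim Q^{-1}$ by (3). So (3) and (7) give $\mathbb E\|Y\|_{\rm HS}^2\lesssim Q^2/N$.

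Next take $\Theta$ to be $\ell_a$ times the sector 2 part of $\psi^\circ$. Then (4), (7) and Lemma 6 give $\mathbb E\|Y_{21}a\|^2\lesssim\nu^2\|a\|^2$.

A coordinate of $Y_{11}a$ is $(\mu_N-\mu)(y_q^\alpha\ell_a)$. The lag-$t$ covariance of $y_q^\alpha\ell_a$ consists of two products of covariances and one fourth cumulant. Their absolute sums over $t$ are $O(\|a\|^2)$, $O(\|\Gamma*a\|^2)$ and $O(\|a\|_{\ell^\infty}^2)$, respectively. So each of the $dQ$ coordinates has variance $O(\|a\|^2/N)$.

(ii) First consider the probability measure $\mu'$ proportional to $(1+\zeta)\mu_N$. From (4), (7) and $|\zeta|\lesssim Q^{-1}$, the three quantities
$$\mu_N(\zeta),\qquad(\mu_N-\mu)[(1+\zeta)\psi^\circ],\qquad Q(\mu_N-\mu)[\zeta\psi^\circ\psi^{\circ\top}]$$
are $O_P(\eta)$. Also $\|\mathbb E\zeta\psi^\circ\|\lesssim Q^{-1/2}\|\zeta\|_{L^2}\lesssim Q^{-2}$. So the mean under $\mu'$ is $m+O_P(\eta+Q^{-2})$. Recentering changes the scaled covariance by $O_P(Q(\eta+Q^{-2})^2)=O_P(\eta)$. This proves the formulas with $\mu'$ in place of $\tilde\mu$.

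By Lemma 5, $\bar w=c_Q+O_P(\eta)$, and $d\tilde\mu/d\mu'$ is bounded and equals $1+O_P(\eta)$ outside $X_Q$. Here we use that $\mathbb E\mu_N(X_Q)$ is negligible. A variance is a minimum of mean squares, so
$$\operatorname{Var}_{\tilde\mu}(f\cdot\psi)=(1+O_P(\eta))\operatorname{Var}_{\mu'}(f\cdot\psi)+O_P(Q^{-p})\|f\|^2,$$
uniformly in $f$. The two means differ by $O_P(\eta)$. This proves (ii).

(iii) It suffices to show that the integral operator with kernel $|G|^7$ on $L^2(\mu_N)$ has norm $O_P(\eta/Q)$. For finite $N$, the entries with $|i-j|\le Q^{1/4}$ contribute $O(Q^{1/4}/N)$, by row sums. By (3), the remaining entries have Hilbert–Schmidt norm $O_P(Q^{-7/2})$. For $N=\infty$, the latter bound holds for the whole kernel. $\square$

### 4.3 Reduction to a Toeplitz matrix

For $a\in\mathbb C^{dQ}$, extended by zero, put
$$(\nabla a)_q=a_{q+1}-2\cos\omega_*\,a_q+a_{q-1},\qquad\|a\|_*^2=\|a\|^2+Q^2\|\nabla a\|^2 .$$
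Let $\partial(q)=\min(q+1,Q-q)$. Then
$$|a_q|\lesssim\partial(q)^{1/2}\|\nabla a\|,\qquad\Big|\sum_qa_q\Big|\lesssim Q^{1/2}\|\nabla a\|.\tag{8}$$
The first bound follows by solving the recurrence from the nearer end, with the bounded Green's function $\sin(k\omega_*)/\sin\omega_*$. The second follows from $\sum(\nabla a)_q=(2-2\cos\omega_*)\sum a_q$.

The form $\|a\|_*^2$ is that of the Toeplitz matrix $\mathsf T_*$ with scalar symbol $1+4Q^2(\cos\omega-\cos\omega_*)^2$. Apply Jensen's inequality to each eigenvector, and use that $\sum|\hat a(\omega)|^2=dQ$ over an orthonormal basis. This gives
$$\operatorname{tr}\mathsf T_*^{-3/4}\le\frac{dQ}{2\pi}\int_{-\pi}^\pi\big(1+4Q^2(\cos\omega-\cos\omega_*)^2\big)^{-3/4}d\omega\lesssim1 .\tag{9}$$
By Lemma 7(i), $\mathbb E\|Y\mathsf T_*^{-1/2}\|_{\rm HS}^2\lesssim\nu^2$. Thus, simultaneously for all $a$ in sector 1,
$$\|Ya\|\le O_P(\nu)\|a\|_* .\tag{10}$$

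Let $I=[s_*/2,2s_*]$. For $\gamma\in I$ and large $Q$, define
$$\Sigma_0(\gamma)=A_{11}+A^\zeta_{11}+A_{12}\big(\gamma-A_{22}+\gamma m_2m_2^\top\big)^{-1}A_{21}.$$

**Lemma 8.** *There are Hermitian symbols $S_{Q,\gamma}$, with $S_{Q,\gamma}(-\omega)=\overline{S_{Q,\gamma}(\omega)}$, such that the following hold uniformly in $\gamma\in I$. Both $S_{Q,\gamma}-S$ and $\partial_\gamma S_{Q,\gamma}$ are $O(Q^{-1})$ in every $C^k$ norm, and*
$$|\langle a,(\Sigma_0(\gamma)-\mathsf T(S_{Q,\gamma}))b\rangle|\lesssim Q^{-3}\|a\|_*\|b\|_* .$$

*Proof.* By Lemma 6,
$$\Sigma_0=\mathsf T(S)+A^\zeta_{11}+\gamma^{-1}A_{12}A_{21}+\gamma^{-2}A_{12}(A_{22}-\gamma m_2m_2^\top)A_{21}+O(Q^{-3}).$$
Insert the partition expansions into the two products. Each of the finitely many resulting terms is a constant times a power of $\gamma$ times $Q^{-n}$ times a *diagram*, for some $n$.

A diagram is a multigraph with two free half-edges, which carry the row and column indices. Its vertices carry cumulant tensors. Each edge carries a time in $[0,Q)$ and a component index, and both are summed. A connected component without a free half-edge is a scalar of size $O(Q)$. Let $c$ be the number of these components.

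We claim that $Q^{c-n}\lesssim Q^{-1}$ if the free half-edges lie in the same component, and $Q^{c-n}\lesssim Q^{-2}$ otherwise. The proof of Lemma 6 bounds the norm of each term by $O(Q^{-1})$, using only that the vertex tensors satisfy (1). It therefore also applies when $d=1$ and every tensor is replaced by the indicator that its times coincide. In that case $Q^{-n}$ times the diagram is $Q^{c-n}$ times the identity matrix or the all-ones matrix, respectively. The claim follows.

By (5), $A^\zeta_{11}$ has entries $\beta^2Q^{-2}\operatorname{cum}(L,y_q^\alpha,y_{q'}^{\alpha'})$. So it is $Q^{-2}$ times a finite combination of connected diagrams.

On a connected component, the product of the vertex tensors decays faster than any power of the diameter of its set of times. Extend the internal time sums from $[0,Q)$ to $\mathbb Z$. There are two cases.

- A component with both free half-edges becomes a Toeplitz matrix with a fixed smooth symbol. Its $(q,q')$ entry changes by $O(\partial(q)^{-2}\partial(q')^{-2})$.
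- A component with one free half-edge becomes a vector independent of $q$. Its $q$-th entry changes by $O(\partial(q)^{-2})$.

Add the symbols from the first case, with their $O(Q^{-1})$ coefficients, to $S$. Let $S_{Q,\gamma}$ be the Hermitian part of the result. By (8), the boundary corrections in the first case and the entire rank-one terms in the second contribute $O(Q^{-1})\|\nabla a\|\|\nabla b\|$. $\square$

**Proposition 9.** *Put $\gamma_i=Q\lambda_i/(\beta\bar w)$ for $i\ge1$. With probability tending to one, there are real symmetric matrices $\Sigma(\gamma)$ on $\mathbb C^{dQ}$, $\gamma\in I$, with the following properties.*

*(i) The number of $i\ge1$ with $\gamma_i>\gamma$ equals the number of positive eigenvalues of $\Sigma(\gamma)-\gamma$.*

*(ii) If $\gamma_i\in I$, there is a real unit vector $a$ with $\Sigma(\gamma_i)a=\gamma_ia$ and $\|\phi_i-\gamma_i^{-1/2}\ell_a\|_{L^2(\mu_N)}=o_P(1)$.*

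*(iii) Uniformly in $\gamma$, we have $\|\Sigma(\gamma)-\mathsf T(S)\|=o_P(1)$ and $\Sigma(\gamma)=\mathsf T(S_{Q,\gamma})+Y_{11}+R(\gamma)$, where for all $a,b$,*
$$|\langle a,Rb\rangle|\le O_P(\eta)\|a\|_*\|b\|_*,\qquad|\langle a,Rb\rangle|\le O_P(\nu+Q^{-2})\|a\|_*\|b\|.\tag{11}$$

*Proof.* Multiplication by $(w_N/\bar w)^{1/2}$ is a unitary map from $L^2(\tilde\mu)$ to $L^2(\mu_N)$. It identifies the operator with kernel $e^{\beta G}$ with $\hat P_{Q,N}/\bar w$. The nonzero eigenvalues of this operator are those of
$$M=\int(1,\Psi)(1,\Psi)^\top d\tilde\mu,$$
and an eigenvector $(f_0,f)$ of $M$ corresponds to the eigenfunction $f_0+f\cdot\Psi$.

Put $\lambda=\beta\gamma/Q$, and take successive Schur complements in $M-\lambda$. The first diagonal entry is $1-\lambda>0$. Eliminating it and multiplying by $Q/\beta$ leaves $B-\gamma$, where
$$B=\tilde A-\frac{\gamma}{1-\lambda}\tilde m\tilde m^\top .$$

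By Lemma 7 and positivity of $\tilde A$, we have $B_{33}=O_P(\eta)$, and the blocks coupling sector 3 to the others are $O_P(\eta^{1/2})$. Eliminating sector 3 therefore changes the remaining blocks by $O_P(\eta)$. It leaves $A-\gamma mm^\top+\mathcal E-\gamma$, where
$$\mathcal E=A^\zeta+Y-\frac{\gamma\lambda}{1-\lambda}mm^\top+O_P(\eta).$$
Eliminate sector 2, and call the result $\Sigma(\gamma)-\gamma$. With probability tending to one, the last two eliminated blocks are negative definite with bounded inverses. Sylvester's law of inertia gives (i); the positive first entry accounts for $\lambda_0$.

Lemmas 6 and 7 give
$$\mathcal E_{21}=Y_{21}+O_P(\eta+Q^{-2})=O_P(Q^{-1/2}),\qquad \mathcal E_{22}=O_P(\nu Q^{1/2}+Q^{-2}).$$
By the resolvent identity, $R'=\Sigma-\Sigma_0-Y_{11}$ satisfies
$$|\langle a,R'b\rangle|\le O_P(\eta)\|a\|\|b\|+O_P(Q^{-1/2})\big(\|Y_{21}a\|\|b\|+\|a\|\|Y_{21}b\|\big).$$
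By (10), this is at most $O_P(\eta)\|a\|_*\|b\|_*$. By Lemma 7(i), also $\|R'\|=O_P(\nu+\eta)$. Lemma 8 and the bound $\|b\|_*\lesssim Q\|b\|$ now give (iii).

For (ii), let $(f_0,f)$ be the eigenvector of $M$ corresponding to $\phi_i$. Its sector 1 component $a$ determines the other components, so we may take $\|a\|=1$. Then $\Sigma(\gamma_i)a=\gamma_ia$, $f_0=O_P(1)$, and the components in sectors 2 and 3 are $O_P(Q^{-1/2})$.

The function $(Q/\beta)^{1/2}(f_0+f\cdot\Psi)$ has $\tilde\mu$-mean $(Q/\beta)^{1/2}\lambda f_0=o_P(1)$. Its difference from $\ell_a$ has variance $o_P(1)$, since $\|\tilde A\|=O_P(1)$. The mean of $\ell_a$ is $(Q/\beta)^{1/2}a\cdot\tilde m_1=o_P(1)$. So the two functions agree up to $o_P(1)$ in $L^2(\tilde\mu)$. Finally, $w_N\to1$ uniformly in probability, and
$$\|\ell_a\|^2_{L^2(\mu_N)}=\langle a,(\mathsf T(S)+Y_{11})a\rangle=\gamma_i+o_P(1).\qquad\square$$

## 5. Asymptotic behavior near the spectral peak

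By Lemma 8, the map $\gamma\mapsto\max_\omega\lambda_{\max}(S_{Q,\gamma}(\omega))$ is a contraction of $I$ for large $Q$. Let $\gamma^Q=s_*+O(Q^{-1})$ be its fixed point, and put $S_Q=S_{Q,\gamma^Q}$. Then
$$\|\mathsf T(S_{Q,\gamma})-\mathsf T(S_Q)\|\lesssim Q^{-1}|\gamma-\gamma^Q| .\tag{12}$$
By Assumption 2 and the implicit function theorem, the top eigenvalue $s_Q(\omega)$ of $S_Q(\omega)$ has a unique maximizer $\omega_Q=\omega_*+O(Q^{-1})$ in $[0,\pi]$. This $\omega_Q$ and $\tau_Q=c_Q\gamma^Q$ are the numbers in Theorem 1. Define
$$\mathsf H=\frac{Q^2}{s_*}\big(\gamma^Q-\mathsf T(S_Q)\big)\ge0,\qquad\Lambda=(1+\mathsf H)^{-1/2},\qquad\mathsf W=\frac{Y_{11}}{\nu s_*},$$
with $\mathsf W=0$ when $N=\infty$.

We have $(\cos\omega-\cos\omega_*)^2\lesssim\gamma^Q-s_Q(\omega)+Q^{-2}$. Together with (9) and the min–max principle, this gives
$$\|a\|_*^2\lesssim\langle a,(1+\mathsf H)a\rangle,\qquad\operatorname{tr}\Lambda^{3/2}\lesssim1.\tag{13}$$

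Put $u_+=u_*$ and $u_-=\overline{u_*}$. Define contractions $J_\pm:L^2(0,1)\to\mathbb C^{dQ}$ by
$$(J_\pm f)_q=Q^{-1/2}f_q\,e^{\mp i\omega_Qq}u_\pm ,$$
so that $Z_Q[f]=s_*^{-1/2}\ell_{J_+f}$. For fixed $f,g$, we have $\|J_\pm f\|\to\|f\|$. Since $e^{2i\omega_*}\neq1$, we also have $\langle J_+f,J_-g\rangle\to0$.

The next lemma adapts the classical Toeplitz asymptotics [14] to matrix symbols that depend on $Q$.

**Lemma 10.** *The $(2j-1)$-th and $2j$-th smallest eigenvalues of $\mathsf H$ converge to $D\pi^2j^2$. The span of their eigenvectors has an orthonormal basis $b_j^+$, $b_j^-=\overline{b_j^+}$ with $\|b_j^\pm-J_\pm e_j\|\to0$.*

*Proof.* Consider a sequence $a=a^{(Q)}$ with $\langle a,(1+\mathsf H)a\rangle$ bounded. The functions
$$g^\pm(\xi)=Q^{-1/2}\hat a(\pm\omega_Q+\xi/Q)$$
are Fourier transforms of measures on $[0,1]$ of total variation at most $\|a\|$. Along a subsequence, the measures converge weakly and the $g^\pm$ converge locally uniformly.

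Fix a small $\delta>0$. The integrals of $(1+\xi^2)|g^\pm|^2$ over $|\xi|\le\delta Q$ are bounded, and the mass of $|\hat a|^2$ outside the two corresponding arcs is $O(Q^{-2})$. The limits of $g^\pm$ are parallel to $u_\pm$, because $s_*$ is a simple eigenvalue. So they equal $u_\pm\widehat{f^\pm}$, where $f^\pm\in H^1(\mathbb R)$ is supported in $[0,1]$. That is, $f^\pm\in H_0^1(0,1)$.

The same bounds give $\|a\|^2\to\|f^+\|^2+\|f^-\|^2$. Weak convergence of the measures gives $\langle J_\pm f^\pm,a\rangle\to\|f^\pm\|^2$. With Fatou's lemma, we conclude that
$$\|a-J_+f^+-J_-f^-\|\to0,\qquad\liminf\,\langle a,\mathsf Ha\rangle\ge D\sum_\pm\int_0^1|(f^\pm)'|^2 .\tag{14}$$

Conversely, let $f\in C_c^\infty(0,1)$. Let $u(\omega)$ be a smooth unit top eigenvector of $S_Q$ near $\omega_*$, with derivatives bounded uniformly in $Q$ and $u(\omega_Q)\to u_*$. Take
$$a_q=Q^{-1/2}e^{-i\omega_Qq}\big(f(q/Q)\,u(\omega_Q)+iQ^{-1}f'(q/Q)\,u'(\omega_Q)\big).$$
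By Poisson summation, up to a negligible error for $|\xi|\le\pi Q$,
$$g^+(\xi)=\hat f(\xi)\big(u(\omega_Q)+(\xi/Q)u'(\omega_Q)\big).$$
For $|\xi|\le\delta Q$, the last factor is $u(\omega_Q+\xi/Q)+O(\xi^2/Q^2)$. Hence $\langle a,\mathsf Ha\rangle\to D\int|f'|^2$.

Conjugation treats the peak at $-\omega_Q$, and cross terms between the two peaks are negligible. So the lower bound in (14) is attained on a dense subspace of $H_0^1\oplus H^1_0$.

The min–max principle now gives the eigenvalue limits. Induction on $j$, using (14), shows that the $j$-th pair of eigenvectors approaches $\operatorname{span}\{J_\pm e_j\}$.

Since $\mathsf H$ is real, the pair can be chosen real and orthonormal, say $b,b'$. Then $J_+e_j=cb+c'b'+o(1)$ with $|c|^2+|c'|^2\to1$. Also $c^2+c'^2\to0$, because $J_+e_j$ is asymptotically orthogonal to its conjugate. So $J_+e_j$ is within $o(1)$ of a unimodular multiple of $(b\pm ib')/\sqrt2$, which we take as $b_j^+$. $\square$

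**Lemma 11.** *Let $f,g\in L^2(0,1)$, extended by zero.*

*(i) Uniformly in $t\in\mathbb Z$,*
$$\mathbb E\big[\overline{Z_Q[f]}\,U^tZ_Q[g]\big]=e^{i\omega_Qt}\int\overline{f(\xi)}\,g(\xi-t/Q)\,d\xi+o(1),\qquad\mathbb E\big[Z_Q[f]\,U^tZ_Q[g]\big]=o(1).$$

*(ii) For finite $N$, $\langle J_+f,\mathsf WJ_+g\rangle\to W[f,g]$ in law, jointly over finitely many $f,g$. Moreover, $\langle J_-f,\mathsf WJ_+g\rangle\to0$ in probability.*

*Proof.* By Lemmas 4(i) and 7(i), we may take $f,g\in C_c^\infty(0,1)$. Then $\Gamma*J_+g=s_*J_+g+O(Q^{-1})$ in $\ell^2(\mathbb Z)$. The first expectation in (i) becomes a Riemann sum. The second has an extra factor $e^{-2i\omega_Qq}$ and tends to zero by summation by parts.

For (ii), polarization reduces the first claim to the variables
$$X_f=\nu^{-1}(\mu_N-\mu)|Z_Q[f]|^2 .$$
A joint cumulant of $p$ time translates of such squares is $O(1)$. As in Lemma 4(iii), it decays rapidly in the largest gap between the translates once that gap exceeds $2Q$. So the joint cumulants of the $X_f$ of order $p$ are $O(\nu^{-p}(Q/N)^{p-1})=O(\nu^{p-2})$. They tend to zero for $p\ge3$.

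By Lemma 4(i), fourth cumulants of translates of the $Z_Q$ and their conjugates are $O(Q^{-1})$. Using (i), we obtain
$$\operatorname{Cov}(X_f,X_g)=\frac1Q\sum_{|t|\le2Q}\Big|\int\overline{f(\xi)}\,g(\xi-t/Q)\,d\xi\Big|^2+o(1)\to\frac1{2\pi}\int|\hat f|^2|\hat g|^2 .$$
This is the covariance of $W[f,f]$ and $W[g,g]$.

The last claim concerns $\nu^{-1}(\mu_N-\mu)(Z_Q[\bar f]Z_Q[g])$. Up to $o(1)$, its variance is a Riemann sum of the same kind with an extra factor $e^{2i\omega_Qt}$, so it tends to zero. $\square$

**Lemma 12.** *For each $\kappa\ge0$, almost surely, (2) defines a self-adjoint operator that is bounded below and has compact resolvent and simple spectrum. Moreover, for each $i$, the $i$-th largest eigenvalue of $(W[e_j,e_k])_{j,k\le n}$ tends to $+\infty$ in probability as $n\to\infty$.*

*Proof.* Since $|\hat f|\le\|f\|$, we have $\mathbb E|W[f,g]|^2\le\|f\|^2\|g\|^2$. So the matrix $(W[e_j,e_k]/(jk))$ is almost surely Hilbert–Schmidt. It defines $W$ on all of $H_0^1$ as a relatively compact perturbation of the Dirichlet form. This gives self-adjointness, the lower bound, and compactness of the resolvent.

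Simplicity is clear for $\kappa=0$. Let $\kappa>0$, and fix a real unit vector $h\in L^2(\mathbb R)$. Split the white noise into $\theta h$, with $\theta$ standard normal, and an independent remainder. Given the remainder, $\mathcal H_\kappa=\mathcal H'-\kappa\theta V_h$, where $V_h$ is the bounded operator with form $(2\pi)^{-1/2}\int\overline{\hat f}\hat g\,h$.

By Rellich's theorem [15, Theorem VII.3.9], the eigenvalues and an orthonormal eigenbasis can be chosen analytic in $\theta\in\mathbb R$. Outside a countable set of $\theta$, eigenvalue branches that meet coincide identically. Differentiating the eigenvalue equation then shows that the compression of $V_h$ to each eigenspace is scalar.

Almost surely this holds for a countable dense set of $h$. Two orthonormal vectors $f,g$ in one eigenspace would then satisfy $|\hat f|=|\hat g|$ and $\overline{\hat f}\hat g=0$, which is impossible.

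For the last claim, consider the orthonormal functions $e^{2\pi iklt}$, $1\le k\le K$. As $l\to\infty$, the matrix of $W$ on these functions converges in law to a diagonal matrix with independent, identically distributed, nondegenerate Gaussian entries. For large $K$, its $i$-th largest entry exceeds any given level with probability close to one. Approximate the $K$ functions in $L^2$ by sine polynomials and apply the min–max principle. $\square$

## 6. Proof of Theorems 1 and 3 and Corollary 2

**Proof of Theorems 1 and 3(i).** Put $\kappa_Q=Q^2\nu$, so that $\kappa_Q\to\kappa$ and $Q^2\eta\to0$. Theorem 1 is the deterministic case $\kappa_Q=0$, in which all terms involving $\mathsf W$ are absent.

Embed $\mathbb C^{dQ}$ isometrically in $L^2(0,1)\oplus L^2(0,1)$ by $b_j^+\mapsto(e_j,0)$ and $b_j^-\mapsto(0,e_j)$. Here the eigenvectors of $\mathsf H$ are paired consecutively, and an unpaired last one is sent to the next basis vector. By Lemma 10, $\Lambda$, extended by zero, converges in norm to
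$$\Lambda_0=(1+\mathcal H_0)^{-1/2}\oplus(1+\mathcal H_0)^{-1/2}.$$

By Lemma 7(i), the entries of $\mathsf W$ in any deterministic orthonormal basis have bounded second moments. Let $h_n$ be the $n$-th smallest eigenvalue of $\mathsf H$. By (13), the part of $\Lambda\mathsf W\Lambda$ outside its leading $2n\times2n$ corner has expected squared Hilbert–Schmidt norm $O((1+h_{2n+1})^{-1/4})$. Since $\mathsf W$ is real, Lemmas 10 and 11 show that, for finite $N$,
$$\Lambda\mathsf W\Lambda\to\Lambda_0(W\oplus\overline W)\Lambda_0$$
in law, in Hilbert–Schmidt norm. By Skorokhod's theorem, we may couple the data with $\mathfrak B$ so that this convergence is almost sure.

Put $\gamma=\gamma^Q-s_*E/Q^2$. By (11)–(13), uniformly for $E$ in compact sets,
$$\frac{Q^2}{s_*}\Lambda\big(\gamma-\Sigma(\gamma)\big)\Lambda=1-\Lambda(\kappa_Q\mathsf W+1+E)\Lambda+o_P(1).$$
Extended by the identity, this converges in norm, in probability, to
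$$K(E)=1-\Lambda_0\big(\kappa(W\oplus\overline W)+1+E\big)\Lambda_0 .$$

The operator $K(E)$ is the identity minus a compact operator, and is congruent to the form of $(\mathcal H_\kappa\oplus\overline{\mathcal H_\kappa})-E$. It is invertible unless $E$ is one of the $E_j$, and it has exactly $2\#\{j:E_j<E\}$ negative eigenvalues. Proposition 9(i) therefore gives
$$Q^2(\gamma^Q-\gamma_i)/s_*\to E_j,\qquad i\in\{2j-1,2j\}.$$
Since $\lambda_i=\beta\bar w\gamma_i/Q$ and $\bar w=c_Q+o_P(Q^{-2})$, the eigenvalue statements follow.

Let $a$ be the vector associated with $\phi_i$ in Proposition 9(ii). After normalization, $\Lambda^{-1}a$ approaches the finite-dimensional space $\ker K(E_j)$, on which $\Lambda_0$ is bounded below. By Lemma 12, $a$ therefore approaches the span of $(f^{(j)},0)$ and $(0,\overline{f^{(j)}})$. By Lemma 10, these vectors correspond to $J_+f^{(j)}$ and its conjugate, up to $o(1)$.

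The map $a\mapsto\ell_a\in L^2(\mu_N)$ has Gram matrix $\mathsf T(S)+o_P(1)$. So $\phi_{2j-1}$ and $\phi_{2j}$ approach the span of $Z_Q[f^{(j)}]$ and its conjugate. These two functions are asymptotically orthonormal by Lemma 11(i). The argument that ends the proof of Lemma 10 shows that the $j$-th pair has envelope $f^{(j)}$.

It remains to treat the shift. Lemma 7(i), applied with $Q+2$ delays, gives
$$\|\ell_c\|_{L^2(\mu_N)}\le O_P(1)\|c\|\quad\text{for all $c$ supported in }[-1,Q].\tag{15}$$
For $a=J_+f^{(j)}$, we have $\ell_a\circ\Phi=\ell_{a(\cdot-1)}$ and $\|a(\cdot-1)-e^{i\omega_*}a\|\to0$. The cyclic shift of $\ell_a$ differs from $\ell_a\circ\Phi$ at one sample point, by $O(Q^{1/2})$, which is $O(\nu)$ in norm. Hence $\|Uz_j-e^{i\omega_*}z_j\|\to0$. Taking real and imaginary parts gives the block-diagonal limit. $\square$

**Proof of Corollary 2.** Part (i) has just been proved. Part (ii) is Lemma 11(i) with $f=g=e_j$, after evaluating the integral. For (iii), Lemma 4(i) shows that the joint cumulants of order $p$ of the $Z_Q[e_j]$ and their conjugates are $O(Q^{1-p/2})$. Lemma 11(i) identifies the limiting covariances. $\square$

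**Proof of Theorem 3(ii).** Now $Q^{-2}=o(\nu)$ and $\eta=o(\nu)$. Fix $E>0$ and $n$, and put $\gamma=\gamma^Q+Es_*\nu$. By (11), (12) and Lemmas 10 and 11, the compression of $(\Sigma(\gamma)-\gamma)/(s_*\nu)$ to $\operatorname{span}\{b_1^+,\dots,b_n^+\}$ converges in law to $(W[e_j,e_k])_{j,k\le n}-E$.

Proposition 9(i) and Lemma 12 then give, for each fixed $i$,
$$(\gamma_i-\gamma^Q)/\nu\to+\infty\quad\text{in probability}.\tag{16}$$
Since $\Sigma(\gamma)\le s_*+o_P(1)$, Proposition 9(i) also gives $\gamma_i\to s_*$.

Let $a$ be as in Proposition 9(ii), and let $b=b_j^\pm$ with $j$ fixed. Then $\|\mathsf Hb\|$ and $\|b\|_*$ are bounded. Take the inner product of the equation $\Sigma(\gamma_i)a=\gamma_ia$ with $b$. Using Lemma 7(i), the second bound in (11), and (12), we find
$$(\gamma_i-\gamma^Q)\big(\langle b,a\rangle+O(Q^{-1})\big)=O_P(\nu).$$
By (16), $\langle b,a\rangle\to0$. Since $\mathsf T(S)b=s_*b+o(1)$ and $\|Y_{11}\|=o_P(1)$, the function $\phi_{i,Q,N}$ is asymptotically orthogonal in $L^2(\mu_N)$ to $Z_Q[e_j]$ and its conjugate.

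By Theorem 1, each $\phi_{k,Q,\infty}$ is a bounded combination of two such functions, up to an error tending to zero in $L^2(\mu)$. By stationarity, the error also tends to zero in $L^2(\mu_N)$, in probability. This proves the first claim.

For the second, Assumption 2 gives $\|\nabla a\|^2\lesssim\langle a,(s_*-\mathsf T(S))a\rangle=o_P(1)$. Apply (15) with $c=\nabla a$, and treat the cyclic shift as before. $\square$

**Proof of Theorem 3(iii).** Pass to a subsequence along which $\kappa_Q\to\kappa\in[0,\infty]$. If $\kappa=0$, both pairs have envelope $e_j$, and the distances tend to zero. If $\kappa=\infty$, they tend to one, by part (ii).

If $0<\kappa<\infty$, the projection of $Z_Q[e_j]$ onto the data-driven pair has norm converging to $|\langle e_j,f^{(j)}\rangle|$. This is almost surely less than one. Otherwise $e_j$ would be an eigenfunction of $\mathcal H_\kappa$, which forces the nonconstant Gaussian variable $W[e_{j+1},e_j]$ to vanish. $\square$

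## 7. Discussion

**What the pairs measure.** Under Assumptions 1 and 2, the observed process has no nonconstant Koopman eigenfunctions. Its leading kernel eigenfunctions still have paired eigenvalues, phase quadrature and vanishing residuals. Asymptotically they are linear band-pass filters centered at the highest spectral peak.

Corollary 2 gives two ways to tell them from true eigenfunctions. Their autocorrelation tends to zero at lags of one window length or more, and their limiting distribution is Gaussian. A Koopman eigenfunction of an ergodic system has constant modulus and never decorrelates.

**Finite data.** The convergence theory of [8] sends $N\to\infty$ before $Q\to\infty$. Theorem 3 quantifies what this order of limits requires on the continuous spectrum. For $Q^3\le N\ll Q^5$, the computed eigenvectors oscillate at the right frequency, but are asymptotically orthogonal to the eigenfunctions they are meant to approximate.

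**Limitations.** Pairing is proved only when $Q^5/N$ stays bounded, including $N=\infty$. Nothing is claimed for $N<Q^3$, a range that contains the sample size reported in [8]. For the Lorenz 63 system, exponential decay of pair correlations is known [2], but we have not verified the higher-order bounds (1) or Assumption 2. Degenerate or multiple highest peaks, peaks at $0$ or $\pi$, and mixed spectra are not treated.
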